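# Test Sequencing Is PSPACE-Complete with Two Disorder States and Binary Tests of Equal Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

A doctor must decide whether a patient has a disorder, and may first order tests one at a time from a list of $n$, using each at most once. Exact methods for this problem take time exponential in $n$, and one might hope that a simple enough model would avoid this. We study the simplest model. The disorder, the treatment and every test are binary, the results are conditionally independent given the disorder, the two errors are equally costly, and all tests have the same cost. We prove that the problem is PSPACE-complete. For every fixed $\beta>0$, estimating the optimal value within $n^{-\beta}$ is PSPACE-hard even under a uniform prior, so there is no fully polynomial approximation scheme unless P = PSPACE. When the prior is part of the input, it is PSPACE-complete to decide whether any test should be ordered at all. The hardness of estimation also holds, with prior 1/3, when a limit on the number of tests replaces their cost.

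## 1 INTRODUCTION

A doctor who is unsure of a diagnosis can treat the patient now or pay for another test. The best choice depends on the results so far and on the tests that remain. We ask how hard this choice is when everything about the model is as simple as possible.

Liu and Shachter (2015) studied the problem with $a$ treatments, $b$ disorder states, and $n$ arbitrarily dependent tests having $c$ results each. Their decision circuit solves it in time $O(n(c+1)^{n-1})$, which they showed is optimal among methods that examine the entire policy space. Their input is a table with $c^n$ entries for each disorder state, so the source of the difficulty remains unclear. It might be the dependence among the results, or the decision to examine every set of observations. In their smallest case, $a=b=c=2$, conditional independence reduces each test to a sensitivity and a specificity, and reduces the doctor's belief to one number. Can a better algorithm exploit this?

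If a single test can be repeated independently without limit, two thresholds on that number give an optimal policy (Wald and Wolfowitz, 1948). Repeatable tests of several kinds admit asymptotically optimal rules (Chernoff, 1959) and approximation algorithms (Gan et al., 2021). For tests that can be used only once, Heckerman et al. (1993) approximated the value of a set of tests in the binary model. Krause and Guestrin (2009) proved that evaluating a set is #P-hard in naive Bayes models, and that optimizing the value of information is $\mathrm{NP}^{\mathrm{PP}}$-hard in polytrees. Partially observed decision processes are PSPACE-hard (Papadimitriou and Tsitsiklis, 1987), but that reduction uses a changing hidden state with many values. To our knowledge, no PSPACE-hardness result has been published for conditionally independent tests and a fixed number of disorder states.

We prove PSPACE-completeness with $a=b=c=2$, conditionally independent results, equal test costs and equal error costs. The hardness persists at inverse-polynomial accuracy (Theorem 1). It also holds for deciding whether to test at all (Theorem 2), and for minimizing the error probability with a limited number of tests (Theorem 3). These results assume nothing about how an algorithm works.

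Two obstacles stand in the way of such a proof. At inverse-polynomial accuracy the belief can store only $O(\log n)$ useful bits. We therefore store a truth assignment in the set of unused tests, and use the belief as a small register that is occasionally audited. The second obstacle is that the value of a belief is convex, so it cannot directly reward one register value over its neighbors. We add a quadratic to the desired reward to make it convex, and let the test costs cancel the quadratic. We then build the convex function from tests that act like call options on the belief.

Several ingredients are borrowed. Stochastic satisfiability is due to Papadimitriou (1985), and its use for inapproximability to Condon et al. (1997). Dean et al. (2005) proved PSPACE-hardness for adaptive selection of random items. Recording an assignment in unused resources and checking clauses through rare events follows Papadimitriou et al. (2021). Writing a payoff as a portfolio of calls goes back to Breeden and Litzenberger (1978), and the argument against early exercise to Merton (1973).

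Section 2 defines the problem. Sections 3 and 4 reduce stochastic satisfiability to a register game and then to an option game. Section 5 realizes the option game with tests and proves the theorems.

## 2 NOTATION AND FRAMEWORK

We call a test sequencing instance *simple* if it has the following form. The disorder is $D\in\{0,1\}$. There are two treatments, labeled 0 and 1, and a treatment is worth 1 if it matches $D$ and 0 otherwise. There are $n$ binary tests, conditionally independent given $D$. Each can be performed once, at a common cost $C>0$. The input lists the prior, $C$, and two probabilities per test, all rational.

The *risk* of a policy is its expected testing cost plus its probability of choosing the wrong treatment. Its expected net value is one minus its risk. We write $r^*$ for the optimal risk. Deterministic policies suffice here and in the games below.

**Proposition 1.** *The optimal risk can be computed in polynomial space, with or without a limit on the number of tests ordered.*

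*Proof.* Evaluate the decision tree depth first, weighting each node by the probability of its history. The depth is $O(n)$. Every intermediate value is at most $1+nC$ and becomes an integer when multiplied by the product of all input denominators. □

Let $p=\Pr\{D=0\}$, and let $\mathrm E_0$ denote expectation given $D=0$. After a history that is impossible under $D=0$, the doctor stops and treats correctly, so we need only specify policies on the other histories. For such a history $H$, let $L$ be the posterior odds of $D=1$. The history has probability $p\Pr\{H\mid D=0\}(1+L)$, and stopping there contributes $p\Pr\{H\mid D=0\}\min(1,L)$ to the error probability. Therefore

$$r^*=p\,\min\ \mathrm E_0\Big[\sum_{\text{tests ordered}}C(1+L)+\min(1,L_{\rm end})\Big],\tag{1}$$

where the minimum is over policies and each $L$ in the sum is taken just before the test.

For a given test, let $\rho$ be the probability under $D=1$ of a result that is impossible under $D=0$. The test lowers the $\mathrm E_0$-expectation of the odds by $\rho L$. Define its *gain* as $\rho L-C(1+L)$. If $L\le1$ at every history possible under $D=0$, and the prior odds are $L_0$, then (1) becomes

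$$r^*=p(L_0-G),\qquad G=\max\ \mathrm E_0[\text{sum of gains}].\tag{2}$$

The quantity $pG$ is the *net value of information*, the amount by which optimal testing improves on immediate treatment.

Our reduction starts from a CNF formula $\Phi$ with $m\ge1$ clauses in variables $x_1,y_1,\dots,x_N,y_N\in\{-1,+1\}$. Each $y_i$ is a fair coin, and a strategy chooses $x_i$ knowing $y_1,\dots,y_{i-1}$. Call $\Phi$ a *yes-instance* if some strategy satisfies it with probability 1. Call it a *no-instance* if every strategy satisfies it with probability at most $1/2$.

**Proposition 2** (Lund et al., 1992; Shamir, 1992). *Distinguishing yes-instances from no-instances is PSPACE-hard.*

This is a standard form of IP = PSPACE with public coins and perfect completeness. The prover's bits and the verifier's coins become the variables, with dummies inserted to make them alternate. Further $x$ variables at the end express the verifier's acceptance in CNF.

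Below, "polynomial" means polynomial in $N+m$. Table 1 lists the main symbols.

| Symbol | Definition |
|---|---|
| $k$ | number of items in the register game |
| $\eta$ | probability of an alarm |
| $Q,\ g$ | register modulus and reward function |
| $\gamma$ | gap in the value of the register game |
| $X_i,\ W$ | random steps and their common variance |
| $S,\ B$ | sum of the steps taken, and range of the strikes |
| $K,\ 1/M$ | number of options and size of each |
| $\tau$ | scale converting steps to likelihood ratios |
| $\Delta$ | margin in the optimal gain |

Table 1: **Symbol Definitions**

## 3 THE REGISTER GAME

In this section we encode $\Phi$ in a game whose only memory is a small register and the set of unused items. The player uses items in any order, each at most once and free of charge. Each item adds one of two increments to the register, at random and independently of the other items. She sees the increments, stops when she likes, and receives a reward that depends only on the register.

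### 3.1 FORMULATION

The register consists of six counters, initially zero: *level count*, *level sum*, *balance*, *coin count*, *clause count* and *alarm sum*. There are $k=7N+m$ items.

- For $t=1,\dots,3N$ and $\sigma=\pm1$, the *level item* $(t,\sigma)$ adds 1 to the level count, $t$ to the level sum and $\sigma$ to the balance.
- Each of $N$ *coins* adds 1 to the coin count and a fair random sign to the balance.
- Each of $m$ *clause items*, one per clause, adds 1 to the clause count.

Number the items $1,\dots,k$ and give item $i$ the code $k+i$. With probability $\eta$, a level or clause item also raises an *alarm*, which adds its code to the alarm sum. The alarm sum equals a code exactly when there has been one alarm.

The pair $(3i-1,\sigma)$ *names* the literal $x_i=\sigma$, and $(3i,\sigma)$ names $y_i=\sigma$. Set

$$w_t=2m(3N+1-t),\qquad Z=m+\sum_{t=1}^{3N}w_t,\qquad \eta=\frac1{4kZ}.$$

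The reward is zero except in two cases.

1. The reward is $w_t$ if the alarm sum is the code of an item of level $t$, the level count is $t$, the coin count is $\lfloor t/3\rfloor$, and the clause count is 0. Unless $t\equiv1\pmod 3$, the balance must also be 0.
2. The reward is 1 if the alarm sum is the code of a clause item, the level count is $3N+1$, and for some pair $(t,\sigma)$ naming a literal of that clause, the level sum is $(1+\dots+3N)+t$ and the balance is $\sigma$.

Every counter stays within $\pm2k^2$. Using the counters as digits in base $4k^2+1$, we identify the register with an element of $\mathbb Z_Q$, where $Q=(4k^2+1)^6$. Let $g:\mathbb Z_Q\to[0,1]$ be the reward divided by $w_1$, and let $V_R$ be the maximum expected final value of $g$.

### 3.2 THE VALUE OF THE GAME

The *regular order* of play uses, for $i=1,\dots,N$ in turn,

$$(3i-2,\ x_i),\qquad(3i-1,\ -x_i),\qquad\text{a coin, with outcome }y_i,\qquad(3i,\ -y_i),$$

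where the player chooses $x_i$. At the end the balance is 0. The unused items at levels $3i-1$ and $3i$ name exactly the true literals.

**Proposition 3.** *Let $V_0=\eta(Z-\frac12)/w_1$ and $\gamma=\eta/(4w_1)$. Then $V_R\ge V_0+\gamma$ for a yes-instance and $V_R\le V_0$ for a no-instance.*

*Proof.* For a yes-instance, play in the regular order with a winning strategy, and then use all the clause items. If a level item raises an alarm, stop and collect $w_t$. If a clause item raises one, use an unused item naming a true literal of that clause, and stop. This collects 1 unless the extra item also raises an alarm. Each of these rewards is collected with probability at least $\eta(1-\eta)^k$. Hence

$$w_1V_R\ge\eta(1-k\eta)Z=\eta(Z-\tfrac14).$$

For a no-instance, fix any policy, and let $y_i$ be the outcome of the $i$th coin used. The *quiet run* is the sequence of items the policy uses when no alarm occurs. It is a function of $y$. Say that a level or clause item in this run *earns* the largest expected reward attainable if it raises the first alarm. The *score* is the sum of these earnings. There is no reward without an alarm, so the policy's expected reward is at most $\eta\,\mathrm E[\text{score}]$.

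The level count never decreases. Therefore the $s$th level item in the run earns nothing if its level is less than $s$, and it earns at most $w_s$ in every case, where $w_s=0$ for $s>3N$. The clause items together earn at most $m$.

Suppose the run does not begin with a complete regular order. Let $s\le3N$ be the first index such that the $s$th level item is missing, or the run up to and including that item is not regular. There are five possibilities.

- The item is missing, so its contribution is 0.
- Its level is not $s$. It then earns at most $w_{s+1}=w_s-2m$.
- Its level is $s$, but a clause item or too many coins precede it. It earns 0.
- Its level and all the counts are correct, but the required balance is wrong. Using any further item spoils a count, so it earns 0.
- Its level is $s$, but too few coins precede it. Since the run was regular through level $s-1$, we have $3\mid s$ and exactly one coin is missing. After the alarm the player must use one coin and nothing else. This gives balance 0 with probability at most $1/2$, so the item earns at most $w_s/2$.

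As $w_s\ge2m$, the contribution is at most $w_s-m$ in every case. The score is thus at most $Z-m\le Z-1$.

Suppose instead that the run begins with a complete regular order. No coins remain. A clause item can earn a reward only through the use of exactly one more level item, which the level sum and balance identify. That item was left unused by the regular order, so the literal it names is true. A false clause therefore earns nothing, and the score is at most $Z-1$ whenever the assignment falsifies $\Phi$.

Define a strategy for $\Phi$ by taking $x_i$ from the run if the run is regular through level $3i-1$, and $x_i=1$ otherwise. This choice depends only on $y_1,\dots,y_{i-1}$. The strategy fails with probability at least $1/2$, and whenever it fails the score is at most $Z-1$. The score never exceeds $Z$, so $\mathrm E[\text{score}]\le Z-\frac12$. □

## 4 THE OPTION GAME

In this section we replace the register by a martingale and its reward by a portfolio of options. Set

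$$\delta=\frac{\gamma}{32k},\qquad \xi=\frac{\delta}{2Q},\qquad W=\frac{36Q^2}{\eta^3\xi^4},\qquad B=100kW,\qquad M=\frac{100w_1B^3}{\delta}.$$

The numbers $1/\delta$, $1/\xi$, $W$, $B$ and $M$ are polynomially bounded integers.

### 4.1 STEPS WITH EQUAL VARIANCE

Item $i$ has two increments $e_i,f_i\in\mathbb Z_Q$, with odds $\theta_i:1$. Here $\theta_i=1$ for a coin and $\theta_i=1/\eta-1$ otherwise, so $\theta_i$ is an integer. Adding multiples of $Q$ to the increments does not affect the register. We use this freedom to give every item mean zero and the same variance, which will allow equal test costs.

**Lemma 1.** *In polynomial time we can find two-valued rational random variables $X_i$ with mean 0, variance $W$ and $|X_i|\le W$ that have the following properties. One value of $X_i$ is an integer congruent to $e_i$. The other is within $\delta$ of an integer congruent to $f_i$. The first value has probability within $\delta$ of $\theta_i/(\theta_i+1)$.*

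*Proof.* Drop the subscript $i$. For $u>0$, let $X=u$ with probability $W/(W+u^2)$, and $X=-W/u$ otherwise. Then $X$ has mean 0 and variance $W$, and the odds of its first value are $W/u^2$.

Consider the interval of $u$ on which $\theta+\xi\le W/u^2\le\theta+2\xi$. Throughout it, the probability requirement holds and $|X|\le\sqrt{W/\eta}\le W$. Its length is at least

$$\frac{\xi\sqrt W}{2(\theta+1)^{3/2}}\ge\frac{3Q}{\xi},$$

so it contains at least $1/\xi+1$ integers congruent to $e$ modulo $Q$.

From one such integer to the next, $-W/u$ increases by $QW/(u(u+Q))$, which lies between $Q(\theta+\xi)$ and $Q(\theta+2\xi)$. Since $\theta$ is an integer, the increase modulo $Q$ lies between $Q\xi$ and $2Q\xi=\delta$. In $1/\xi$ steps the value goes all the way around the circle $\mathbb R/Q\mathbb Z$, so at some step it is within $\delta$ of $f$. We find that step by enumeration. □

Take the $X_i$ to be independent. Their absolute values sum to at most $B/100$.

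### 4.2 A CONVEX REWARD

Regard $g$ as a periodic function on the integers. Let $h(s)=s^2+g(s)$ at integers $s$, and interpolate linearly between them. The second differences

$$d_s=2+g(s+1)-2g(s)+g(s-1)$$

lie in $[0,4]$, so $h$ is convex. They are multiples of $1/w_1$, so each $Md_s$ is an integer. For $|S|\le B$,

$$F(S):=\sum_{|s|<B}d_s(S-s)^+=h(S)-h(-B)-\big(h(1-B)-h(-B)\big)(S+B).\tag{3}$$

Put $\kappa=-h(-B)-B\big(h(1-B)-h(-B)\big)$. Substituting the definition of $h$ and using $0\le g\le1$ gives

$$\kappa\ge B^2-2B-1,\qquad F(S)\le(S+B)^2+2.\tag{4}$$

In the *option game*, the player may draw each $X_i$ once, at price $W$. Let $S$ be the sum drawn so far. For each integer $s$ with $|s|<B$ she also holds $Md_s$ options with strike $s$. Each option can be exercised once, at any time, and then pays $(S-s)/M$, which may be negative. The total number of options is $K\le8BM$. Let $V_O$ be her maximum expected net payoff.

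**Proposition 4.** $|V_O-\kappa-V_R|\le3k\delta$.

*Proof.* Under any policy $S$ is a martingale. An option with strike $s$ therefore has expected payoff

$$\mathrm E\big[(S_{\rm end}-s)\mathbf 1_{\rm exercised}\big]/M\le\mathrm E(S_{\rm end}-s)^+/M.$$

Equality holds if the player waits until the end and exercises exactly the profitable options. So $V_O$ is the maximum of $\mathrm E[F(S_{\rm end})-W\nu]$, where $\nu$ is the number of variables drawn.

The process $S^2-W\nu$ is also a martingale. Hence $\mathrm E S_{\rm end}=0$ and $\mathrm E S_{\rm end}^2=W\,\mathrm E\nu$, and (3) gives

$$V_O=\kappa+\max\ \mathrm E\big[h(S_{\rm end})-S_{\rm end}^2\big].$$

Policies for drawing the $X_i$ correspond exactly to policies in the register game. The sum $S_{\rm end}$ is within $k\delta$ of an integer $s$ congruent to the register, so $h(S_{\rm end})-S_{\rm end}^2$ is within $2k\delta$ of $g(s)$. The outcome distributions in the two games differ by at most $k\delta$ in total variation. Adding the two errors proves the claim. □

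## 5 THE COMPLEXITY OF TEST SEQUENCING

In this section we realize the option game as a simple instance, and then derive each theorem by a small modification of it.

### 5.1 THE BASIC INSTANCE

Set

$$n_0=k+K,\qquad\tau=\frac3{2WM},\qquad C=\frac{\tau^2}{n_0^2},\qquad\omega=\frac{3C}{2W}.$$

Then $\tau B\le1/100$ and $C\tau=\omega/M$. The *basic instance* has prior odds $1/2$ and $n_0$ tests, each of cost $C$.

- There is one *item test* for each $X_i$. Its result $x$ is a value of $X_i$, with probability $\Pr\{X_i=x\}$ under $D=0$ and $\Pr\{X_i=x\}(1+\tau x)$ under $D=1$. The latter probabilities sum to one because $\mathrm EX_i=0$.
- There is one *option test* for each option. For strike $s$, it is always negative under $D=0$. Under $D=1$ it is positive with probability
$$\rho_s=C\Big(1+\frac2{1+\tau s}\Big)\le4C.$$

Under $D=0$ the item tests are draws of the $X_i$, and the option tests have no randomness. Policies in (2) are therefore exactly policies for the option game. The odds are $L=\lambda/2$, where

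$$\lambda=\phi\prod(1+\tau x),\qquad1-6Cn_0\le\phi\le1.\tag{5}$$

The product is over the item results so far, and $\phi$ is the product of the factors $1-\rho_s$ from the option tests so far.

Let $S$ be the sum of the item results. Since $\tau\sum|x|\le\tau B\le1$, the product in (5) is within $(\tau B)^2$ of $1+\tau S$. The factor $\phi$ changes it by at most $12Cn_0\le(\tau B)^2$. Thus $|\lambda-1-\tau S|\le2(\tau B)^2$. Using $|S|\le B/100$ and $|s|<B$, we obtain

$$|\lambda-1|\le\frac{\tau B}2,\qquad\Big|\frac\lambda{1+\tau s}-1-\tau(S-s)\Big|\le5(\tau B)^2.\tag{6}$$

For the second inequality, note that the expression inside the absolute value equals $[(\lambda-1-\tau S)-\tau^2s(S-s)]/(1+\tau s)$. In particular $0.99\le\lambda\le1.01$, so $L<1$ and (2) applies.

An item test has gain $-C(1+\lambda/2)$, which is within $C\tau B$ of $-\omega W$. An option test has gain

$$\rho_sL-C(1+L)=C\Big(\frac\lambda{1+\tau s}-1\Big),$$

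which is within $5C(\tau B)^2$ of $\omega(S-s)/M$. Along any history, the sum of the gains therefore differs from $\omega$ times the payoff in the option game by at most

$$C\big(k\tau B+5K(\tau B)^2\big)\le\frac\omega M\Big(kB+\frac{60B^3}W\Big)\le\omega\delta.\tag{7}$$

By Proposition 4, $|G/\omega-\kappa-V_R|\le4k\delta=\gamma/8$. Define

$$G_0=\omega(\kappa+V_0+\gamma/2),\qquad\Delta=3\omega\gamma/8,$$

and note that $C\tau^2\le\omega/M\le\Delta/1000$. Every number in the construction, including $G_0$ and $\Delta$, is a ratio of polynomially bounded integers and can be computed in polynomial time. Together with Proposition 3, this proves the following.

**Proposition 5.** *In the basic instance, $G\ge G_0+\Delta$ if $\Phi$ is a yes-instance, and $G\le G_0-\Delta$ if $\Phi$ is a no-instance.*

### 5.2 THE OPTIMAL RISK

**Theorem 1.** *Consider simple instances with a uniform prior. Deciding whether $r^*$ is at most a given rational number is PSPACE-complete. For every fixed $\beta>0$, estimating $r^*$ within additive error $n^{-\beta}$ is PSPACE-hard, even when all input numbers are ratios of integers bounded by a polynomial in $n$. In particular, $r^*$ has no fully polynomial approximation scheme unless P = PSPACE.*

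*Proof.* Change the prior odds of the basic instance to 1, and add a *gate* test of cost $C$. The gate is always negative under $D=0$, and is positive with probability $1/2$ under $D=1$. The odds are $\lambda$ before the gate and $\lambda/2$ after a negative result. Ordering the gate first leads to the basic instance, so the minimum in (1) is at most $2C+\frac12-G$.

An optimal policy orders the gate on every history possible under $D=0$. Otherwise it would stop with $\min(1,L)\ge0.99$, and ordering the gate would replace this term by at most $2.01C+0.505$.

Now move the gate to the front of that policy. This leaves the final odds unchanged and does not increase the term $C(1+L)$ of any other test. The product in (5) is a martingale under $D=0$, so the expected odds at the gate's original position were at least $1-6Cn_0$. The move therefore increases the gate's own term by at most $6C\tau^2$. It follows that

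$$2C+\tfrac12-G-6C\tau^2\le2r^*\le2C+\tfrac12-G.$$

Put $r_0=(2C+\frac12-G_0)/2$. By Proposition 5,

$$r^*\le r_0-\Delta/2\ \text{ for a yes-instance},\qquad r^*\ge r_0+\Delta/4\ \text{ for a no-instance}.\tag{8}$$

Uninformative tests do not change $r^*$, so we may add polynomially many of them to make $n^{-\beta}<\Delta/8$. Propositions 1 and 2 now give the first two claims. The last follows because $r^*\le1/2$, so a relative error of $\varepsilon$ is an additive error of at most $\varepsilon$. □

### 5.3 WHETHER TO TEST AT ALL

**Theorem 2.** *For simple instances, with the prior given as part of the input, it is PSPACE-complete to decide whether some policy is strictly better than immediate treatment. Unless P = PSPACE, no polynomial-time algorithm finds an optimal first action, or approximates the net value of information within any finite factor.*

*Proof.* Let $\pi=C/(G_0-C/2)$, so that $\pi G_0=C(1+\pi/2)$. By (4), $G_0\ge10^4C$, and so $0<\pi<10^{-3}$.

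Change the prior odds of the basic instance to $\pi/2$. Add a gate of cost $C$ that is always positive under $D=1$, and is positive with probability $\pi$ under $D=0$. The odds are $\pi\lambda/2$ before the gate, $\lambda/2$ after a positive result, and 0 after a negative result. Thus (2) applies.

The best policy that starts with the gate has expected total gain

$$-C(1+\pi/2)+\pi G=\pi(G-G_0).$$

This is positive for a yes-instance and negative for a no-instance.

It remains to show that any policy starting with another test has negative expected total gain. Before the gate $L\le\pi$, so each test ordered then has gain at most $4C\pi-C\le-0.99C$. After a negative gate result all gains are negative.

After a positive gate result only option tests can have positive gain. Since $S\le B/100$, equations (4), (6) and (7) bound their total gain by

$$\omega\big(F(B/100)+\delta\big)\le\omega\big((1.01B)^2+3\big)\le1.05\,G_0.$$

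Whenever it is ordered, the gate and everything after it therefore contribute at most $-C+1.05\,\pi G_0\le0.06C$ in expectation. This cannot repay the first test.

So the net value of information is positive for a yes-instance. For a no-instance it is zero, and immediate treatment is the only optimal first action. Propositions 1 and 2 complete the proof. □

### 5.4 A LIMIT ON THE NUMBER OF TESTS

In the *budgeted* problem the tests are free, the doctor may order at most a given number of them, and she minimizes the probability of choosing the wrong treatment. The model is otherwise that of Section 2.

**Theorem 3.** *In the budgeted problem with $\Pr\{D=1\}=1/3$, deciding whether the optimal error probability is at most a given rational number is PSPACE-complete. For every fixed $\beta>0$, estimating it within $n^{-\beta}$ is PSPACE-hard.*

*Proof.* We keep $C$ as a numerical parameter and let an opportunity cost play its role. The budget is $n_0$, and the item tests are unchanged. An option test with strike $s$ is now positive with probability $C$ under $D=0$, and with probability

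$$\rho'_s=C\Big(3+\frac2{1+\tau s}\Big)\le6C$$

under $D=1$. Add $n_0$ *filler* tests, each always negative under $D=0$ and positive with probability $3C$ under $D=1$. Extra information cannot increase the error, so we may assume the whole budget is used. By (1) without test costs, the error is $\frac23\mathrm E_0\min(1,L_{\rm end})$.

As long as no option test is positive, $L=\lambda/2$ with $\lambda$ of the form (5), so (6) holds. Each positive option result multiplies the odds by more than 4, so after the first one $\min(1,L)$ remains equal to 1. Before that happens, a test lowers the expectation of $\min(1,L)$ by 0, $3CL$ or $\rho'_sL-C$, according as it is an item, filler or option test. Write this decrease as $3CL+z$, where respectively

$$z=-\tfrac32C\lambda,\qquad z=0,\qquad z=C\Big(\frac\lambda{1+\tau s}-1\Big).$$

Follow the run on which every option test is negative. The true expected decrease weights each of its steps by a probability between $1-Cn_0$ and 1. Each decrease is at most $4C$ in absolute value, so dropping the weights changes the total by at most $4C^2n_0^2=4C\tau^2$.

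Along this run, the mean of $\lambda$ at every step lies between $1-6Cn_0$ and 1. The terms $3CL$ therefore have expected sum within $9C\tau^2$ of $\frac32Cn_0$. By (6) and (7), the terms $z$ sum to within $\omega\delta$ of $\omega$ times the payoff in the option game. Conversely, every policy for the option game can be completed to $n_0$ steps with fillers.

The optimal error is thus within $13C\tau^2$ of $\frac23(\frac12-\frac32Cn_0-G')$, for some $G'$ with $|G'-\omega V_O|\le\omega\delta$. This $G'$ satisfies the bounds of Proposition 5. Since $C\tau^2\le\Delta/1000$, the two cases lie on opposite sides of a computable threshold, each by at least $\Delta/2$. Padding with uninformative tests finishes the proof as in Theorem 1. □

### 5.5 COMPACT POLICIES

One might hope to compute a good policy slowly, once, and then store it compactly. We show that this is also unlikely. Represent a policy by a Boolean circuit that maps a history to the next action, and interpret an invalid output as stopping with treatment 0.

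**Corollary 1.** *Fix $\beta>0$. If every simple instance with a uniform prior has a policy of risk at most $r^*+n^{-\beta}$ represented by a circuit of size polynomial in the input, then PSPACE = MA. If such a circuit can be found in randomized polynomial time, then PSPACE = BPP.*

*Proof.* Use the padded instances of Theorem 1. By (8), a yes-instance has a small circuit with risk at most $r_0-\Delta/4$, while every policy for a no-instance has risk at least $r_0+\Delta/4$. The loss in a single run is at most $1+nC$, so polynomially many simulations of a given circuit distinguish the two cases with high probability. The circuit is supplied by Merlin for the first claim and by the assumed algorithm for the second. □

## 6 CONCLUSIONS

The difficulty of test sequencing does not depend on correlated results, many disorder states, many treatments or unequal costs. With all of these removed, the problem is still PSPACE-complete. It is enough that the tests differ in sensitivity and specificity and that each can be used only once. The hardness carries over to every class of compactly specified models that contains the simple instances.

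Liu and Shachter (2015) proved their lower bound for methods that examine the entire policy space. Our results show that, unless P = PSPACE, no method of any kind solves even their smallest case in polynomial time when it is specified through conditional independence. The same holds for approximating its risk to inverse-polynomial accuracy.

The results have two limits. The reduction enlarges the instance by a polynomial of high degree, so it does not determine the best base for an exponential algorithm. It also says nothing against approximating the risk to a fixed accuracy, which approximation schemes achieve for some related stochastic dynamic programs (Fu et al., 2018).
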